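# Frequency Defects of Convolutional Decoders with ReLU Layers: Exact Rates and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how a deep convolutional decoder with ReLU layers and Gaussian weights transmits the frequency components of its input. Tang et al. (2023) computed a second moment for decoders without activation functions. Our results include the ReLU layers and hold with probability tending to one as the number $C$ of channels grows. First, for a positive normalized weight mean, we obtain the exact exponential rate of every frequency. Second, we prove that the defect has a sharp threshold. For kernel size $K$ and weight variance $\sigma^2$, the critical mean is $\mu_c=\pi\sigma/(\sqrt2\,KC^{3/2})$. Above it, the share of energy at nonzero frequencies decays exponentially in the depth $L$, at an explicit rate. Third, below the threshold, and in particular for zero-mean weights, this share has order $(1/L+1/C)^2$. Thus the collapse predicted by infinite-width theory stops when the depth reaches the width.

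## 1 Introduction

We study the spectrum of the feature map in a cascade of $L$ convolutional layers, each followed by a ReLU. The weights are independent samples from $\mathcal N(\mu,\sigma^2)$. The question is how much of each input frequency survives in a typical sampled network.

The main theorem of Tang et al. (2023, Theorem 4.2) addresses this question on average, for a single channel and without ReLU. It states that each layer multiplies the second moment at frequency $[u,v]$ by
$$|\mu R_{uv}|^2+K^2\sigma^2, \tag{1}$$
where $R_{uv}$ is the frequency response of the all-ones kernel. Their appendix considers several channels under an extra independence assumption, and their evidence for ReLU networks is experimental. A ReLU couples all frequencies, so the product structure behind (1) is lost. We overcome this difficulty and prove three results.

- *Exact weakening of each frequency.* For a positive normalized mean, the ReLU gates become spatially constant after $O(\log C)$ layers. Each frequency then has its own rate. The sum in (1) is replaced by a maximum of two explicitly weighted terms (Theorem 4.1).

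- *A sharp threshold for the defect.* Exponential collapse onto the fundamental frequency begins at $\mu_c=\pi\sigma/(\sqrt2KC^{3/2})$. We find the rate above this threshold (Theorem 4.2(b)).

- *Saturation below the threshold.* The nonzero frequencies keep a share of order $(1/L+1/C)^2$, up to depths larger than any power of $C$ (Theorem 4.2(a)).

**Discussion of the scope.** The results concern random weights, circular padding and zero biases. They are asymptotic in $C$, with the image size and kernel size fixed, so the single-channel identity (1) is not a special case. We do not assume that the gates are independent of the weights or that the input is close to a fixed point.

## 2 Related work

The closest theory for nonlinear convolutional networks is that of Xiao et al. (2018). They took infinitely many channels and zero-mean weights, and linearized the covariance recursion at its fixed point. They found mode-dependent depth scales and the same phase boundary as for fully connected networks. Their damping mechanism appears in our Lemma A.6. Nachum et al. (2022) studied how a random convolutional layer changes the angle between two inputs. Kechris et al. (2024) described the frequencies created by a ReLU. Singh and Sreejith (2021) treated correlated weights in infinitely wide fully connected ReLU networks. **Here the depth and width grow together, and the threshold comes from a finite-width effect.**

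For fully connected ReLU networks, the squared angle between two inputs decays like $L^{-2}$ at infinite width (Hayou et al., 2019). Corrections of order depth over width were studied by Hanin and Nica (2020) and Li et al. (2022). Jakub and Nica (2024) computed the one-layer drift and variance of the log-angle, which predict exponential decay at finite width. Kogler et al. (2026) proved limit theorems in depth for leaky ReLU networks. Caesar (2026) derived an inverse-width shift of the edge of chaos for fully connected networks by a perturbative random-walk calculation. Our Lemma A.7 is an expansion of the same type as those of Jakub and Nica and of Caesar. **For the pixels of a zero-mean convolutional network, however, finite width prevents the exponential collapse.**

The reason is related to the known difference between Lyapunov exponents of real and complex Gaussian matrices (Newman, 1986; Forrester, 2013). We also use two classical methods: monotone homogeneous maps (Lemmens and Nussbaum, 2012), and small powers as stochastic Lyapunov functions (Khasminskii, 2012).

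## 3 Propagation in the frequency domain

**Preliminary 1, the decoder.** Let $\Gamma=\mathbb Z_M\times\mathbb Z_N$, with $n=MN\ge2$ pixels, and let $K\ge2$. Write $z_+=\max(z,0)$. Starting from a nonzero input $F^{(0)}:\Gamma\to[0,\infty)^C$, define
$$F^{(l)}_d(x)=\Big(\sum_{c=1}^C\ \sum_{s\in\{0,\dots,K-1\}^2}W^{(l)}_{dcs}\,F^{(l-1)}_c(x+s)\Big)_+ .$$
An input with fewer channels is covered by appending zero channels.

**Preliminary 2, spectral energies.** On $\mathbb C^C$ we use $\langle v,v'\rangle=C^{-1}\sum_cv_c\overline{v'_c}$ and its norm $\|\cdot\|$. Euclidean norms are written $|\cdot|$. For a frequency $\omega=(2\pi u/M,2\pi v/N)$, taken modulo $2\pi$, put
$$\hat F(\omega)=\operatorname{avg}_xF(x)e^{-i\omega\cdot x},\qquad S_\omega=\|\hat F(\omega)\|^2 .$$
Let $\Omega_0$ be the set of all frequencies, $\Omega_1=\{\omega\ne0\}$ and $\Omega_2=\{2\omega\ne0\}$. Define
$$V_i=\sum_{\omega\in\Omega_i}S_\omega,\qquad U_i=V_i/V_0,\qquad U=U_1,$$
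with $U_i=0$ if $F=0$. Thus $U$ is the share of energy outside the fundamental frequency. A superscript $(l)$ refers to layer $l$. Finally, put
$$r(\omega)=K^{-2}\sum_se^{i\omega\cdot s}=R_{uv}/K^2,\qquad r_*=\max_{\omega\ne0}|r(\omega)|<1 .$$

**Assumption 3.1.** *The weights are independent $\mathcal N(\mu,\sigma^2)$ variables. The numbers $M,N,K$ are fixed, $C\to\infty$, and $L\le\exp(C^{1/10})$. The deterministic input and the parameters $\mu,\sigma,L$ may depend on $C$. The normalized mean is*
$$\gamma=\mu K\sqrt C/\sigma .$$

Some bound on $L$ is necessary, since a single layer whose weights are all negative makes the output zero.

Define $T_l(\omega)_{dc}=\sum_sW^{(l)}_{dcs}e^{i\omega\cdot s}$. Call a layer *frozen* if each channel of its pre-activation has the same sign at all pixels. For such a layer the convolution theorem gives
$$\hat F^{(l)}(\omega)=D_lT_l(\omega)\hat F^{(l-1)}(\omega),\qquad D_l=\operatorname{diag}\mathbb 1\{T_l(0)\hat F^{(l-1)}(0)>0\}. \tag{2}$$

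## 4 Representation problems

### 4.1 Effects of a positive weight mean

Let $\xi$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Put
$$m_1(t)=\mathbb E(t+\xi)_+=t\Phi(t)+\varphi(t),\qquad m_2(t)=\mathbb E(t+\xi)_+^2=\Phi(t)+t\,m_1(t).$$

**Theorem 4.1.** (Proof in Appendix A.2.) *Under Assumption 3.1, fix $\gamma>0$ and let $L/\log C\to\infty$. The equation $t=\gamma\,m_1(t)/\sqrt{m_2(t)}$ has a unique solution $t$, which is positive, and the following hold.*

*(a) For a constant $A_1$, with probability tending to one, every layer $l$ with $A_1\log C\le l\le L$ is frozen.*

*(b) Suppose $S_\omega^{(0)}\ge C^{-p}V_0^{(0)}$ for a fixed $p$. Then, in probability,*
$$\frac1L\log\frac{S^{(L)}_\omega}{S^{(0)}_\omega}-\log(CK^2\sigma^2)\ \longrightarrow\ \log\max\big\{m_2(t)\,|r(\omega)|^2,\ \Phi(t)\big\}.$$

The theorem has three consequences.

(1) The ReLU counterpart of (1) is the per-layer gain
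$$\max\Big\{\frac{m_1(t)^2}{t^2}\,|C\mu R_{uv}|^2,\ \ \Phi(t)\,CK^2\sigma^2\Big\}.$$

(2) Relative to the fundamental frequency, the per-layer gain is
$$\max\{|r(\omega)|^2,\chi\},\qquad \chi=\Phi(t)/m_2(t)<1 .$$
Hence every nonzero frequency is weakened, for every $\gamma>0$.

(3) Where $|r(\omega)|^2>\chi$, the relative rate is that of the averaging kernel and does not depend on $\mu$ or $\sigma$. All remaining frequencies share one rate.

### 4.2 Effects of the finite width

As $\gamma\to0$, one has $\chi=1-\sqrt2\gamma/\pi+O(\gamma^2)$. This suggests a transition at $\gamma=0$. The actual transition is at $\gamma=\pi/(\sqrt2C)$.

**Theorem 4.2.** (Proof in Appendix A.3.) *Under Assumption 3.1, let $\gamma\to0$ and $C\gamma\to a\in(-\infty,\infty]$. Suppose that $U_2^{(0)}$ is bounded away from zero.*

*(a) Let $a<\pi/\sqrt2$. For every $\varepsilon>0$ there is $A$ such that, for all large $C$ and each $1\le L\le\exp(C^{1/10})$,*
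$$\mathbb P\left(\frac1A\Big(\frac1L+\frac1C\Big)^2\le U^{(L)}\le A\Big(\frac1L+\frac1C\Big)^2\right)\ge1-\varepsilon .$$

*(b) Let $a>\pi/\sqrt2$ and $L/C\to\infty$. Then*
$$\log\big(C^2U^{(L)}\big)=-\big(1+o_{\mathbb P}(1)\big)\Big(\frac{\sqrt2}{\pi}\gamma-\frac1C\Big)L .$$

The hypothesis on $U_2^{(0)}$ excludes inputs that are nearly 2-periodic in both directions.

The threshold can be explained informally. The fundamental component is real, and one layer changes its energy by a factor of relative variance $5/C$. A component in $\Omega_2$ is complex, and the corresponding variance is $3/C$. Each logarithm loses half of its variance, so the complex component gains $1/C$ per layer. The weight mean opposes this gain by $\sqrt2\gamma/\pi$.

**(Conclusion)** With zero-mean initialization, depth beyond the width does not reduce the order of the energy share at nonzero frequencies. A mean above $\mu_c$ by any fixed factor makes that share exponentially small.

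## 5 Conclusion

We have proved the low-frequency bias of random convolutional decoders in the presence of ReLU layers, with exact rates and a sharp threshold. Our theorems do not cover the critical value $a=\pi/\sqrt2$, the regime $C\gamma\to-\infty$, image sizes that grow with $C$, or trained weights.

## Appendix A. Proofs

By positive homogeneity we may take $\sigma^2=1/(K^2C)$, so that $\mu=\gamma/(K^2C)$. The letters $c,A$ denote positive constants, independent of $C$ and of the layer, which may change between lines. In A.1 they depend only on $M,N,K$ and a bound for $|\gamma|$. A prime on a feature statistic denotes its value after one more layer.

### A.1 Estimates for one layer

Fix $F\ge0$ with $F\ne0$. Put $f=\hat F(0)$ and $\alpha=\langle f,\mathbf 1\rangle/\|f\|$. Nonnegativity gives $S_\omega\le S_0$, so $S_0\ge V_0/n$.

Let $p_x=(F_c(x+s))_{c,s}/(K\sqrt C)$, and let $\mathbf e\in\mathbb R^{K^2C}$ be the unit vector with equal positive entries. The channels of the next pre-activation are independent copies of
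$$z(x)=(\gamma\mathbf e+g)\cdot p_x,$$
where $g$ is a standard Gaussian vector. Directly from the definitions,
$$\hat p(\omega)\cdot\overline{\hat p(\omega')}=r(\omega-\omega')\,\langle\hat F(\omega),\hat F(\omega')\rangle. \tag{3}$$

Let $Y_\omega$ be the Fourier coefficient of $z_+$, and let $Y^\circ_\omega=\mathbb 1\{\hat z(0)>0\}\hat z(\omega)$ be its frozen version. Write $\mathbb E_0$ for expectation at $\gamma=0$. The density of the shifted Gaussian law is $\exp(\gamma g\cdot\mathbf e-\gamma^2/2)$. Cauchy–Schwarz therefore gives, for a function $X$ of one channel's weights and an event $\mathcal E$,
$$\mathbb EX=\mathbb E_0X+\gamma\,\mathbb E_0[X\,g\cdot\mathbf e]+O(\gamma^2)(\mathbb E_0|X|^2)^{1/2},\qquad \mathbb P(\mathcal E)\ge e^{-\gamma^2}\mathbb P_0(\mathcal E)^2. \tag{4}$$

Put $H_1=\Gamma$ and $H_2=2\Gamma$. For any field $\psi$ and $i=1,2$, Parseval's identity gives
$$\sum_{\omega\in\Omega_i}|\hat\psi(\omega)|^2=\tfrac12\operatorname{avg}_{x-y\in H_i}|\psi(x)-\psi(y)|^2. \tag{5}$$

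**Lemma A.1.** *For $\omega\in\Omega_i$, both $Y_\omega$ and $Y_\omega^\circ$ have sub-Gaussian norm at most $A\sqrt{V_i}$. Outside an event of probability at most $AU^{1/3}$, the field $z$ has constant sign, and so $Y=Y^\circ$.*

*Proof.* The ReLU is 1-Lipschitz and vanishes at zero. By (5), or by Parseval if $i=0$, both $|Y_\omega|^2$ and $|Y_\omega^\circ|^2$ are at most $\sum_{\Omega_i}|\hat z|^2$. Since $|\hat p(\omega)|^2=S_\omega$, the first claim follows.

The variable $\hat z(0)$ has variance $S_0\ge V_0/n$. Hence $|\hat z(0)|\le\delta\sqrt{V_0}$ has probability at most $A\delta$. By Markov's inequality, $\max_x|z(x)-\hat z(0)|\ge\delta\sqrt{V_0}$ has probability at most $AU/\delta^2$. Take $\delta=U^{1/3}$; the case $U=0$ is trivial. ∎

We will often use the following consequence of Hölder's inequality. In a product of at most four factors $Y_\omega/\sqrt{V_i}$ with $\omega\in\Omega_i$, or their conjugates, replacing $Y$ by $Y^\circ$ causes an $L^2$ error of at most $AU^{1/12}$.

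**Lemma A.2.** *We have*
$$\mathbb E_0V_0'=V_0/2,\qquad \mathbb E_0V_1'\le(1-c\sqrt U)\,V_1/2 .$$
*If $U$ is below a sufficiently small constant, then also*
$$|\mathbb E_0V_2'-V_2/2|\le AV_2\sqrt{U_2},\qquad|\mathbb E_0S'_\omega-S_\omega/2|\le AV_1\sqrt U .$$

*Proof.* Let $\vartheta\in[0,\pi/2]$ be the angle between $p_x$ and $p_y$. The formula of Cho and Saul (2009) states
$$\mathbb E_0[z(x)_+z(y)_+]=\tfrac12p_x\cdot p_y+j_{xy},\qquad j_{xy}=\frac{|p_x||p_y|}{2\pi}(\sin\vartheta-\vartheta\cos\vartheta).$$
This proves the first identity. It also gives
$$\mathbb E_0V_i'=V_i/2-\operatorname{avg}_{x-y\in H_i}j_{xy}\quad(i=1,2),\qquad|\mathbb E_0S_\omega'-S_\omega/2|\le\operatorname{avg}_{x,y}j_{xy}.$$
The quantity $j_{xy}$ is comparable to $|p_x||p_y|\sin^3\vartheta$. Since $|p_x|^2\le nV_0$, we get $j_{xy}\ge c|p_x\wedge p_y|^3/V_0^2$. By Jensen's inequality and (3),
$$\operatorname{avg}_{x,y}|p_x\wedge p_y|^2\ge\operatorname{avg}_x|p_x\wedge\hat p(0)|^2=\sum_{\omega\ne0}\big(S_0S_\omega-|\hat p(\omega)\cdot\hat p(0)|^2\big)\ge(1-r_*^2)S_0V_1 .$$
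A second use of Jensen's inequality gives $\operatorname{avg}j_{xy}\ge cV_1\sqrt U$.

If $U$ is small, all $|p_x|^2$ are comparable to $V_0$. For $x-y\in H_i$, equation (5) then gives $j_{xy}\le A|p_x-p_y|^3/\sqrt{V_0}\le AV_i\sqrt{U_i}$. ∎

Call a layer *typical* if, for all $i,k\in\{0,1,2\}$, $\omega\in\Omega_i$ and $\omega'\in\Omega_k$,
$$\begin{aligned}
|\langle\hat F'(\omega),\hat F'(\omega')\rangle-\mathbb EY_\omega\overline{Y_{\omega'}}|&\le C^{-2/5}\sqrt{V_iV_k},\\
|\langle\hat F'(\omega),\mathbf 1\rangle-\mathbb EY_\omega|&\le C^{-2/5}\sqrt{V_i},\\
S'_\omega&\ge c_0S_\omega .
\end{aligned} \tag{6}$$

**Lemma A.3.** *For a suitable constant $c_0>0$, a layer is typical with conditional probability at least $1-A\exp(-cC^{1/5})$.*

*Proof.* The first two conditions follow from Lemma A.1 and Bernstein's inequality for independent sub-exponential variables.

For the third, first take $\gamma=0$. From $z_+-(-z)_+=z$ we get $|Y_\omega(g)|+|Y_\omega(-g)|\ge|\hat z(\omega)|$. The real or the imaginary part of $\hat z(\omega)$ has variance at least $S_\omega/2$. Therefore
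$$\mathbb P_0(|Y_\omega|^2\ge S_\omega/8)\ge\tfrac12\,\mathbb P(|\xi|\ge1).$$
By (4), this probability stays bounded below for bounded $\gamma$. Apply Hoeffding's inequality to the number of channels where the event occurs. ∎

Let $\mathcal T_l$ be the event that the first $l$ layers are typical. Under Assumption 3.1, $\mathbb P(\mathcal T_L)\to1$. On $\mathcal T_l$ we have $F^{(l)}\neq0$.

### A.2 Proof of Theorem 4.1

The continuous map $t\mapsto\gamma m_1(t)/\sqrt{m_2(t)}$ takes values in $(0,\gamma]$. So it has a fixed point $t$, and every fixed point is positive. Fix one, put $\lambda=\sqrt{m_2(t)}$, and omit the argument $t$ from $\Phi,\varphi,m_1$. Then $\chi=\Phi/\lambda^2<1$.

**Lemma A.4.** *The fixed point is unique. For each $\varepsilon>0$ there is $l_0$ such that, for large $C$ and all $l\ge l_0$, on $\mathcal T_l$ we have $U^{(l)}\le\varepsilon$ and $|\gamma\alpha^{(l)}-t|\le\varepsilon$.*

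*Proof.* Associate with $F$ the vector $X\in[0,\infty)^{2n}$ given by $X_1(x)=\langle F(x),\mathbf 1\rangle$ and $X_2(x)=\|F(x)\|$. Let $P\psi(x)=K^{-2}\sum_s\psi(x+s)$, and define
$$(\mathcal MX)_k(x)=\lambda^{-1}\Big(\mathbb E\Big(\gamma\,PX_1(x)+\xi\sqrt{P(X_2^2)(x)}\Big)_+^k\Big)^{1/k},\qquad k=1,2 .$$
By (6), a typical layer sends $X$ to $\lambda\mathcal MX+o(|X|)$, uniformly in $F$. The map $\mathcal M$ is continuous, homogeneous and order preserving. It fixes $X_*\equiv(t/\gamma,1)$.

The function $\mathbb E(a_1+a_2\xi)_+^k$ is strictly increasing in each of $a_1,a_2\ge0$. Since $K\ge2$, a strict inequality at one pixel spreads to all pixels. More precisely, if $X\le\tilde X$ and $X\ne\tilde X$, then $\mathcal M^{M+N}X<\mathcal M^{M+N}\tilde X$ in every coordinate.

Let $\operatorname{hi}(X)$ and $\operatorname{lo}(X)$ be the largest and smallest coordinates of $X/X_*$. Along a nonzero orbit, $\operatorname{lo}$ is nondecreasing and eventually positive, while $\operatorname{hi}$ decreases to some $h_\infty>0$. Every iterate of a limit point has $\operatorname{hi}=h_\infty$. By strict monotonicity, that limit point equals $h_\infty X_*$.

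Thus $\operatorname{lo}/\operatorname{hi}$ increases to $1$ along every nonzero orbit. This proves uniqueness of $t$, since a second solution would give a second fixed direction. By Dini's theorem the convergence is uniform on the compact set $\{\operatorname{hi}=1\}$.

Apply this to a bounded number of layers preceding layer $l$. For every $\delta>0$, we obtain $\operatorname{lo}/\operatorname{hi}\ge1-\delta$ on $\mathcal T_l$, once $l$ and $C$ exceed constants depending on $\delta$. Scale such a state so that $\operatorname{hi}=1$. Then $z(x)$ differs by $O(\delta)$ in $L^2$ from $t+\xi_x$, where $\xi_x=g\cdot p_x/|p_x|$.

Expand $(t+\cdot)_+$ in Hermite polynomials and use $1-\rho^k\le k(1-\rho)$ for a correlation $\rho$. The derivative has second moment $\Phi$, so
$$\mathbb E\big((t+\xi_x)_+-(t+\xi_y)_+\big)^2\le\Phi\,\mathbb E(\xi_x-\xi_y)^2 .$$
On a typical layer, (5) now gives $V_1'\le\Phi V_1+O(\delta)$. Also $V_0=1+O(\delta)$ and $V_0'=\lambda^2+O(\delta)$. Hence $U'\le\chi U+O(\delta)$, and $U=O(\delta)$ after a bounded number of further layers.

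Finally, $\langle f,\mathbf 1\rangle=t/\gamma+O(\delta)$ and $\|f\|^2=V_0(1-U)=1+O(\delta)$. ∎

**Step 1: a frozen layer.** Fix $\omega\ne0$ and write $r=r(\omega)$. Consider $f'=(T(0)f)_+$ and $v'=DT(\omega)v$, where $D=\operatorname{diag}\mathbb 1\{T(0)f>0\}$. Put
$$G=\frac{\|v\|^2}{\|f\|^2},\qquad\beta=(\beta_1,\beta_2)=\Big(\frac{\langle v,\mathbf 1\rangle}{\|f\|},\frac{\langle v,f\rangle}{\|f\|^2}\Big).$$
When $\|f\|=1$, corresponding coordinates of $T(0)f$ and $T(\omega)v$ have the joint law of
$$\gamma\alpha+\xi,\qquad r(\gamma\beta_1+\beta_2\xi)+\zeta .$$
Here $\zeta$ is a centered complex Gaussian variable, independent of $\xi$, with $\mathbb E|\zeta|^2=G-|r\beta_2|^2$.

Suppose $|\gamma\alpha-t|\le\varepsilon$ for a small fixed $\varepsilon$. Compute the expectations and apply Bernstein's inequality. Outside an event of probability $A\exp(-cC^{1/5})$,
$$\begin{aligned}
\|f'\|^2&=(\lambda^2+O(\varepsilon))\|f\|^2,\\
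\beta'&=rB\beta+O(\varepsilon\sqrt G),\\
G'&\le\chi G+A|\beta|^2+A\varepsilon G,\\
G'-|\beta_2'|^2&\ge\chi(G-|r\beta_2|^2)-A\varepsilon G,
\end{aligned}
\qquad B=\begin{pmatrix}\gamma\Phi/\lambda&\varphi/\lambda\\ \gamma m_1/\lambda^2&\Phi/\lambda^2\end{pmatrix}. \tag{7}$$
For the last line, note that $\mathbb 1\{t+\xi>0\}\zeta$ has second moment $\Phi\,(G-|r\beta_2|^2)$. It is orthogonal to every function of $\xi$, so it survives when the component along $(t+\xi)_+$ is removed.

The matrix $B$ has positive entries and fixes $(t/\gamma,1)=(m_1/\lambda,1)$. By the Perron–Frobenius theorem its other eigenvalue satisfies $|\lambda_2|<1$. Let $k=(k_1,k_2)$ be the coordinates of $\beta$ in an eigenbasis whose first vector is $(t/\gamma,1)$. Then $|k|\le A\sqrt G$, and
$$k_1'=rk_1+O(\varepsilon\sqrt G),\qquad k_2'=r\lambda_2k_2+O(\varepsilon\sqrt G).$$
The quantity $Q=|k|^2+\sqrt\varepsilon\,G$ therefore satisfies
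$$\sqrt\varepsilon\,G\le Q\le AG,\qquad Q'\le\big(\max\{|r|^2,\chi\}+A\sqrt\varepsilon\big)Q. \tag{8}$$

**Step 2: the gates freeze.** Suppose $U\le\varepsilon^{12}$ and $|\gamma\alpha-t|\le\varepsilon$. By Lemma A.1, a typical layer of the actual network satisfies (7) for $v=\hat F(\omega)$, with $G$ replaced in the error terms by $\sum_{\omega\ne0}G_\omega=V_1/S_0$. Summing over frequencies gives
$$\sum_{\omega\ne0}Q_\omega'\le\big(\max\{r_*^2,\chi\}+A\sqrt\varepsilon\big)\sum_{\omega\ne0}Q_\omega .$$
Choose $\varepsilon$ so that the factor is below one. Lemma A.4 then gives $U^{(l)}\le Ae^{-cl}$ on $\mathcal T_l$.

By Lemma A.1, the probability that some layer in $(l_1,L]$ is not frozen is at most
$$\mathbb P(\mathcal T_L^c)+AC\sum_{l\ge l_1}e^{-cl/3}.$$
This tends to zero when $l_1$ is a sufficiently large multiple of $\log C$, rounded up. Part (a) follows.

**Step 3: the upper bound.** Define
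$$f_{l_1}=\hat F^{(l_1)}(0),\qquad v_{l_1}=\hat F^{(l_1)}(\omega),$$
and continue both vectors by the frozen recursion of Step 1. By (2), with probability $1-o(1)$ they equal the actual Fourier coefficients up to layer $L$. Lemma A.4 then makes (7) valid at all these layers with probability $1-o(1)$, for any fixed small $\varepsilon$.

On $\mathcal T_L$ we have $c_0^{l_1}S_\omega^{(0)}\le S_\omega^{(l_1)}\le A^{l_1}V_0^{(0)}$. Thus the first $l_1$ layers change $\log S_\omega$ by $O(\log C)=o(L)$.

Let $\varepsilon\to0$ after $C\to\infty$. The first line of (7) proves (b) for $\omega=0$. Together with (8), it proves the upper bound in (b) for $\omega\ne0$.

**Step 4: one vector attains the rate.** Put $j=l_1+1$ and run the frozen recursion at frequency $\omega$ from $\tilde v_j=f_j$. Initially $G=1$, $k_1=1+O(\varepsilon)$ and $k_2=O(\varepsilon)$.

The quantity $G-|r\beta_2|^2$ is at least both $G-|\beta_2|^2$ and $(1-r_*^2)G$. The last line of (7) therefore gives
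$$G'-|\beta_2'|^2\ge(\chi-A\varepsilon)\max\{G-|\beta_2|^2,\ (1-r_*^2)G\}.$$
Hence $G_L\ge c(\chi-A\varepsilon)^{L-j}$.

If $|r|^2>\chi$, we need a stronger bound. Put $Q^\circ=|k_2|^2+\kappa G$. For a sufficiently small fixed $\kappa\le1$, there is $\rho_0<|r|^2$ such that
$$(Q^\circ)'\le\rho_0Q^\circ+A|k_1|^2+A\varepsilon G .$$
Choose $A_0\ge2$ with $\rho_0A_0+A<|r|^2A_0$. On the cone $Q^\circ\le A_0|k_1|^2$ we have $G\le A_0|k_1|^2/\kappa$, and so $|k_1'|\ge(|r|-O(\varepsilon))|k_1|$. For small $\varepsilon$ the cone is therefore invariant, and it contains the initial vector.

In both cases, with probability $1-o(1)$,
$$\|\tilde v_L\|^2/\|f_j\|^2\ge c\,\big(\max\{\lambda^2|r|^2,\Phi\}-A\varepsilon\big)^{L-j}. \tag{9}$$

**Step 5: the actual vector attains the rate.** Write $T_j(\omega)=rT_j(0)+\Xi$. The entries of $\Xi$ are independent centered complex Gaussian variables with second absolute moment $(1-|r|^2)/C$. Their real and imaginary parts are uncorrelated with $T_j(0)$, so $\Xi$ is independent of $T_j(0)$.

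The gates of the frozen recursion depend only on $f_{l_1}$ and the matrices $T_l(0)$. Put
$$J=D_LT_L(\omega)\cdots D_{j+1}T_{j+1}(\omega)D_j .$$
Then $\Xi$ is independent of $(J,T_j(0),v_{l_1})$. Moreover $Jf_j=\tilde v_L$ and $v_L=JT_j(\omega)v_{l_1}$.

Condition on $(J,T_j(0),v_{l_1})$, and let $y$ be a top right singular vector of $J$ with $|y|=1$. The real or the imaginary part of $y^*T_j(\omega)v_{l_1}$ is Gaussian with variance at least $c|v_{l_1}|^2/C$. So its modulus exceeds $|v_{l_1}|/C$ with probability $1-O(C^{-1/2})$. On that event,
$$\frac{\|v_L\|}{\|v_{l_1}\|}\ge\frac{\|J\|_{\rm op}}C\ge\frac{\|\tilde v_L\|}{C\|f_j\|}.$$
Equation (9) now gives the lower bound in (b). ∎

### A.3 Proof of Theorem 4.2

Put
$$b=\frac{\sqrt2}\pi,\qquad\Lambda=b\gamma-\frac1C,\qquad h=|\gamma|+\frac1C,\qquad\tau=|\gamma|+C^{-2/5},\qquad\ell=\lceil C^{1/3}\rceil .$$
Since $a\ne1/b$, we have $|\Lambda|\ge ch$ for large $C$. All $o(\cdot)$ terms below are uniform in the layer and the state.

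**Lemma A.5.** *If $0\le u_{l+1}\le u_l(1-c\sqrt{u_l}+\delta)$ for $l\geq0$, with $u_0\geq 0$ and $0\le\delta\le1$, then $\sqrt{u_l}\le(4/c)\max\{1/l,\delta\}$ for $l\geq1$.*

*Proof.* If $\sqrt{u_l}\ge2\delta/c$, then $u_{l+1}^{-1/2}\ge u_l^{-1/2}+c/4$. Otherwise $\sqrt{u_{l+1}}\le4\delta/c$. The claim follows by induction. ∎

By (4), (6) and Lemma A.2, a typical layer satisfies $U'\le U(1-c\sqrt U+A\tau)$. So $U$ is below any given constant after a bounded number of layers. During those layers, (6) gives $U_2'\ge cU_2$.

Afterwards Lemma A.2 gives $U_2'\ge U_2(1-A\sqrt{U_2}-A\tau)$, and hence $(U_2')^{-1/2}\le(1+A\tau)U_2^{-1/2}+A$. Therefore, on $\mathcal T_l$,
$$c\,l^{-2}e^{-A\tau l}\le U_2^{(l)}\le U^{(l)}\le A(1/l+\tau)^2. \tag{10}$$
The hypothesis on $U_2^{(0)}$ is needed only for the first inequality. The next two lemmas hold for every nonzero nonnegative input.

**Lemma A.6.** *On $\mathcal T_l$ with $l\ge\ell$, the state at layer $l$ satisfies $U=o(1)$, $\alpha=\pi^{-1/2}+o(1)$, and*
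$$|\langle\hat F(\omega),\hat F(\omega')\rangle|\le o(1)\sqrt{V_iV_k}\qquad(\omega\in\Omega_i,\ \omega'\in\Omega_k,\ \omega\ne\omega').$$

*Proof.* By (10), $U=o(1)$ from layer $\lfloor\ell/2\rfloor$ on. The symmetry $g\mapsto-g$ shows that, under $\mathbb E_0$, the factor $\mathbb 1\{\hat z(0)>0\}$ halves the expectation of any even function of $g$. So (3), (4), (6) and Lemma A.1 give, for all $\omega\in\Omega_i$ and $\omega'\in\Omega_k$,
$$\langle\hat F'(\omega),\hat F'(\omega')\rangle=\tfrac12r(\omega-\omega')\langle\hat F(\omega),\hat F(\omega')\rangle+o(1)\sqrt{V_iV_k}.$$
In particular $V_i'=(\frac12+o(1))V_i$. If $V_iV_k=0$, the claimed inequality is trivial. Otherwise, for $\omega\ne\omega'$, the ratio
$$\varrho=|\langle\hat F(\omega),\hat F(\omega')\rangle|/\sqrt{V_iV_k}\le1$$
satisfies $\varrho'\le r_*\varrho+o(1)$. It is therefore $o(1)$ from layer $\ell$ on.

Likewise $\langle f',\mathbf 1\rangle=(\varphi(0)+o(1))\|f\|$ and $\|f'\|^2=(\frac12+o(1))\|f\|^2$. This gives the value of $\alpha$. ∎

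We next consider weighted energies $Z=\sum_{\Omega_i}w_\omega S_\omega$ of two kinds:

- $i=2$ and $w\equiv1$;
- $i=1$ and $\kappa\le w_\omega=w_{-\omega}\le2$, for a fixed $\kappa>0$.

For $Z>0$ put
$$R=Z/V_0,\qquad q=Z^{-2}\sum_{\Omega_i}w_\omega^2S_\omega^2\le1,\qquad\nu=2\,\mathbb E_0Z'/Z-1 .$$
For small $U$, Lemma A.2 gives $|\nu|\le A_\kappa\sqrt{U_i}$. When $Z=V_1$, it also gives $\nu\le-c\sqrt U$.

**Lemma A.7.** *For the states in Lemma A.6 and fixed $\theta\in[-1,1]$,*
$$\mathbb E\big[(R'/R)^\theta;\ \text{typical}\big]=1+\theta\Big(\nu-b\gamma+\frac{2(1-q)}C\Big)+\frac{2\theta^2(1+q)}C+o(h+|\nu|).$$

*Proof.* The pair $(Z',V_0')$ is the average of $C$ independent copies of
$$(X,X_0)=\Big(\sum_{\Omega_i}w_\omega|Y_\omega|^2,\ \sum_{\Omega_0}|Y_\omega|^2\Big).$$

*Means.* Let $\mathbf e_0=\hat p(0)/|\hat p(0)|$ and $d_\omega=\mathbf e_0\cdot\hat p(\omega)$. Note that $\mathbf e\cdot\mathbf e_0=\alpha$. Splitting $g$ along $\mathbf e_0$ and its orthogonal complement gives
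$$\mathbb E_0\big[|Y_\omega^\circ|^2\,g\cdot\mathbf e\big]=\varphi(0)\Big(\alpha(S_\omega-|d_\omega|^2)+2\operatorname{Re}\big(\overline{d_\omega}\ \mathbf e\cdot\hat p(\omega)\big)\Big).$$
For $\omega=0$ this equals $2\varphi(0)\alpha S_0$. For every $\omega$ it is $O(S_\omega)$. For $\omega\in\Omega_i$, equation (3) and Lemma A.6 give $d_\omega=o(\sqrt{V_i})$, so it equals $\varphi(0)\alpha S_\omega+o(V_i)$.

Since $2\varphi(0)\alpha=b+o(1)$, equation (4) and Lemmas A.1 and A.2 yield
$$\mathbb EX=\tfrac12Z\big(1+\nu+b\gamma+o(h)\big),\qquad\mathbb EX_0=\tfrac12V_0\big(1+2b\gamma+o(h)\big). \tag{11}$$

*Second moments.* Up to a relative error $o(1)$, we may set $\gamma=0$, replace $Y$ by $Y^\circ$, and replace $X_0$ by $\hat z(0)_+^2$. The gate again contributes a factor $1/2$. Apply Wick's formula, using $\hat z(-\omega)=\overline{\hat z(\omega)}$, equation (3) and Lemma A.6. We obtain
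$$\mathbb EX^2=\tfrac12Z^2(1+2q+o(1)),\qquad\mathbb EX_0^2=\tfrac32V_0^2(1+o(1)),\qquad\mathbb EXX_0=\tfrac12ZV_0(1+o(1)).$$
Thus the centered variables $\Delta=Z'/\mathbb EX-1$ and $\Delta_0=V_0'/\mathbb EX_0-1$ satisfy
$$C\,\mathbb E\Delta^2=1+4q+o(1),\qquad C\,\mathbb E\Delta_0^2=5+o(1),\qquad C\,\mathbb E\Delta\Delta_0=1+o(1).$$

*Expansion.* On a typical layer $|\Delta|+|\Delta_0|=O(C^{-2/5})$, so
$$\Big(\frac{1+\Delta}{1+\Delta_0}\Big)^\theta=1+\theta(\Delta-\Delta_0)+\frac{\theta(\theta-1)}2\Delta^2+\frac{\theta(\theta+1)}2\Delta_0^2-\theta^2\Delta\Delta_0+O(C^{-6/5}).$$
By Lemma A.3 and Cauchy–Schwarz, restricting the polynomial terms to the typical event changes their expectation by $o(1/C)$. The restricted expectation is therefore
$$1+\frac{2\theta(1-q)+2\theta^2(1+q)}C+o(1/C).$$
Multiply by $\big(\mathbb EX/(R\,\mathbb EX_0)\big)^\theta$ and use (11). ∎

**Step 1: a polynomial upper bound.** Put $u_l=\mathbb E[U^{(l)};\mathcal T_l]$. Apply Lemma A.7 with $Z=V_1$ and $\theta=1$, followed by Jensen's inequality:
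$$u_{l+1}\le u_l\big(1-c\sqrt{u_l}-b\gamma+4/C+o(h)\big),\qquad l\ge\ell. \tag{12}$$
Here $c$ depends only on $M,N,K$. Since $C\gamma$ is bounded below, $-b\gamma+4/C+o(h)\le A/C$. Lemma A.5 gives
$$u_l\le A(1/l+1/C)^2,\qquad l\ge2\ell. \tag{13}$$

**Step 2: the lower bounds.** For $Z=V_2$ we have $q\le1/2$, because $S_\omega=S_{-\omega}$ and $\omega\ne-\omega$ on $\Omega_2$.

Fix $\varepsilon\in(0,1/2)$. Choose a fixed $\theta\in(0,1/2)$ with $3\theta/C\le\varepsilon|\Lambda|/2$ for large $C$. Put $\tilde u_l=\mathbb E[(U_2^{(l)})^{-\theta};\mathcal T_l]$ and apply Lemma A.7 with exponent $-\theta$. The terms containing $\nu$ contribute at most
$$A\,\mathbb E\big[(U_2^{(l)})^{1/2-\theta};\mathcal T_l\big]\le Au_l^{1/2-\theta}.$$
By (13) and (10), for $l\ge2\ell$,
$$\tilde u_{l+1}\le\big(1+\theta\Lambda+\theta\varepsilon|\Lambda|\big)\tilde u_l+A(1/l+1/C)^{1-2\theta},\qquad\tilde u_{2\ell}\le A\ell^{2\theta}e^{A|\gamma|\ell}. \tag{14}$$

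Suppose $a<1/b$. The first factor in (14) is then at most $1-c/C$, and $|\gamma|\ell\to0$. Summation gives $\tilde u_L\le A\min\{L,C\}^{2\theta}$. Markov's inequality, applied to this bound and to (13), proves (a) for $L\ge2\ell$. For $L<2\ell$, part (a) follows from (10), because $\tau\ell\to0$. This completes (a).

From now on suppose $a>1/b$ and $L/C\to\infty$. Then $\Lambda\ge c/C$, and (14) gives
$$\tilde u_L\le AC^{2\theta}\exp\big(\theta(1+\varepsilon)\Lambda L+A|\gamma|\ell\big).$$
We have $\Lambda L\to\infty$ and $|\gamma|\ell=o(\Lambda L)$. By Markov's inequality, with probability $1-o(1)$,
$$C^2U^{(L)}\ge e^{-(1+2\varepsilon)\Lambda L}.$$
This is the lower bound in (b).

**Step 3: reaching a small energy share.** Fix $\delta_1>0$. We claim that, from every nonnegative state,
$$\mathbb P\big(U^{(C)}\le\delta_1/C^2\big)\ge p_0(\delta_1)>0 \tag{15}$$
for large $C$. This is trivial if $U=0$.

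Otherwise, first replace $\gamma$ by $\gamma+a'/C$, where $a'\ge40$ is a constant. Since $\gamma\ge0$ and $b>0.4$, equation (12) becomes, for large $C$,
$$u_{l+1}\le u_l\big(1-c\sqrt{u_l}-a'/(4C)\big).$$
Lemma A.5 gives $u_{\lceil C/2\rceil}\le A/C^2$, with $A$ independent of $a'$. Hence $u_C\le Ae^{-a'/9}/C^2$. For large $a'$, the event in (15) has probability at least $1/2$ under this shifted law.

The shift moves each of $C^2$ independent Gaussian vectors by the distance $a'/C$. Its likelihood ratio therefore has second moment $e^{a'^2}$. Cauchy–Schwarz gives (15) with $p_0=e^{-a'^2}/4$.

Let $l_*$ be the first positive multiple of $C$ at which $U\le\delta_1/C^2$. The Markov property gives $\mathbb P(l_*>kC)\le(1-p_0)^k$. Thus $l_*/L\to0$ in probability.

**Step 4: exponential decay.** Define
$$\Psi=\sum_{\omega\ne0}R_\omega^\theta,\qquad R_\omega=(S_\omega+\kappa V_1)/V_0,$$
with $\theta,\kappa\in(0,1)$ to be chosen. Then
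$$(U/n)^\theta\le\Psi\le n(2U)^\theta .$$
Since $S_\omega=(S_\omega+S_{-\omega})/2$, Lemma A.7 applies to each $R_\omega$, with
$$q_\omega\ge\tfrac12S_\omega^2/(S_\omega+\kappa V_1)^2 .$$

If $S_\omega\ge\sqrt\kappa\,V_1$, then $2(1-q_\omega)\le1+2\sqrt\kappa$. The other frequencies satisfy $2(1-q_\omega)\le2$, and together they contribute at most $n(2n\sqrt\kappa)^\theta\Psi$ to $\Psi$. Therefore, whenever $U\le\delta/C^2$,
$$\mathbb E[\Psi';\text{typical}]\le\Psi\Big(1-\theta\Lambda+\frac\theta C\big[4\theta+2\sqrt\kappa+n(2n\sqrt\kappa)^\theta+A_\kappa\sqrt\delta\,\big]+o(h)\Big).$$
Choose $\theta$, then $\kappa$, then $\delta$ sufficiently small. Since $\Lambda\ge ch$, the right side is at most $e^{-\theta(1-\varepsilon)\Lambda}\Psi$ for large $C$.

Take $\delta_1<\delta$ in Step 3. The process
$$\Psi^{(l)}e^{\theta(1-\varepsilon)\Lambda(l-l_*)}\,\mathbb 1_{\mathcal T_l},\qquad l\ge l_*,$$
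stopped when $U$ first exceeds $\delta/C^2$, is a nonnegative supermartingale. Its initial value is at most $n(2\delta_1/C^2)^\theta$. By the maximal inequality, it stays below $(\delta/(nC^2))^\theta$ with probability at least $1-n(2n\delta_1/\delta)^\theta$.

On that event and $\mathcal T_L\cap\{l_*\le L\}$, the bound $(U/n)^\theta\le\Psi$ rules out stopping by layer $L$. It also gives
$$C^2U^{(L)}\le\delta\,e^{-(1-\varepsilon)\Lambda(L-l_*)}.$$
Recall that $l_*/L\to0$ in probability. Let $C\to\infty$, then $\delta_1\to0$, and finally $\varepsilon\to0$. This proves the upper bound in (b). ∎
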